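\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\Z{\mathbb{Z}}

\begin{document}

\title{\bf Huge N-Fold Programs by Pairwise Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Onn and Sarrabezolles proved that huge $n$-fold integer programs over a fixed totally
unimodular matrix, and hence huge $3$-way table problems, are solvable in polynomial time
when the number of brick types is variable. We give a short proof which uses neither the
theory of $n$-fold programming nor algorithms for integer cones. Exchanges between two
bricks show that, in some optimal solution, a bounded number of {\em pivot} types determine
the bricks of all other types. For each choice of pivots, what is left is an integer program
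in fixed dimension. With one more paragraph the proof covers every fixed integer matrix,
and so also huge $4$-way tables.
\end{abstract}

\section{Introduction}

The $3$-way table problem asks for a cheapest table with prescribed line-sums,
$$\min\Big\{wx\ :\ x\in\Z_+^{l\times m\times n},\ \sum_i x_{i,j,k}=e_{j,k},\
\sum_j x_{i,j,k}=f_{i,k},\ \sum_k x_{i,j,k}=a_{i,j}\Big\}.$$
Fixing $l=3$ leaves it NP-hard \cite{DO}, whereas fixing both $l$ and $m$, as we do from now
on, makes it polynomial \cite{DHOW}. In the {\em huge} version, introduced in \cite{Onn2},
the $n$ layers of size $l\times m$ are not listed one by one. They fall into $t$
{\em types}, and the input gives, for each type $k$, a cost matrix $w^k$, column and row sums
$e^k,f^k$, and the number $n_k$ of layers of that type, in binary. The case of fixed $t$ was
settled in \cite{Onn2}, and that of variable $t$ by Onn and Sarrabezolles.

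\begin{theorem}[\cite{OS}]\label{tables}
For fixed $l,m$, the huge $3$-way table problem is solvable in time polynomial in $t$ and
in the bit size of $a$ and of the $w^k,e^k,f^k,n_k$.
\end{theorem}

This is a special case of a theorem on {\em huge $n$-fold programs}. Fix an $s\times d$
integer matrix $A$. The input consists of $b^0\in\Z^d$ and, for each type $k=1,\dots,t$,
a cost $w^k\in\Z^d$, a right-hand side $b^k\in\Z^s$, bounds
$l^k,u^k\in(\Z\cup\{\pm\infty\})^d$, and a multiplicity $n_k\geq1$.
Let $n:=n_1+\cdots+n_t$, split $\{1,\dots,n\}$ into consecutive intervals $I_k$ of lengths
$n_k$, and put
$$S^k\ :=\ \{z\in\Z^d\ :\ Az=b^k,\ l^k\leq z\leq u^k\}.$$
The program, whose variables are the {\em bricks} $x^1,\dots,x^n$, is
\begin{equation}\label{huge}
\min\Big\{\sum_{k=1}^t\sum_{i\in I_k}w^kx^i\ :\ \sum_{i=1}^nx^i=b^0,\ \
x^i\in S^k\ \mbox{ for all $k$ and } i\in I_k\Big\}.
\end{equation}
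To solve it is to report infeasibility or to output a {\em compact presentation} of an
optimal solution, which lists the distinct bricks of each type with their multiplicities.
As in \cite{OS}, we take the sets $S^k$ to be finite; a remark in Section 3 removes this
assumption. The main theorem of \cite{OS} is the following.

\begin{theorem}[\cite{OS}]\label{main}
For every fixed totally unimodular $A$, program (\ref{huge}) is solvable in time polynomial
in $t$ and in the bit size of $b^0$ and of the $w^k,b^k,l^k,u^k,n_k$.
\end{theorem}

The proof in \cite{OS} merges the bricks of each type into one. It solves the resulting
program by the classical $n$-fold algorithm \cite{DHOW,HOW}, which rests on a bound on
Graver complexity and on iterative augmentation. It then splits the merged bricks by the
integer cone algorithm of Goemans and Rothvo\ss\ \cite{GR}. Onn \cite{Onn3} showed that linear
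programming suffices for the splitting, but his argument still calls an $n$-fold algorithm.
Knop, Kouteck\'y, Levin, Mnich and Onn \cite{KKLMO} extended the theorem to arbitrary
matrices and separable convex costs, by a proximity theorem for the configuration LP.
The recent integer cone method of \cite{KK} also applies to (\ref{huge}), but with $t$ as a
parameter \cite{JOS}.

Our proof needs none of this machinery. It compares a solution only with those obtained by
moving a vector from one brick to another, and it quotes just two textbook facts (see \cite{Sch}).

\begin{proposition}[Hoffman and Kruskal \cite{HK}]\label{HK}
If $A$ is totally unimodular and $b,l,u$ are integer vectors, then the system
$Az=b$, $l\leq z\leq u$ has an integer solution whenever it has a real one.
\end{proposition}

\begin{proposition}[Lenstra \cite{Len}]\label{Len}
Integer linear programs with a fixed number of variables are solvable in polynomial time.
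\end{proposition}

Several ingredients have precedents. The rounding in Lemma \ref{exchange} is that of Baum and
Trotter \cite{BT}, also used in \cite{OS}. Balancing bricks by exchanges, as in
Lemma \ref{structure}(a), is known: see \cite[Lemma 11]{Lig}, and \cite{ES} and
\cite[Lemma 7]{JOS} for similar potential arguments. Closest to our algorithm is that of
Chen, Chen and Zhang \cite[Section 4.2]{CCZ}. For $A$ with a one-dimensional kernel, they sort
the bricks by cost along the kernel, guess a threshold, and solve a program in fixed dimension.
Enumerating separators of an optimal solution is also familiar from partition problems
\cite{BHR,HwOR}, and other reductions of $n$-fold programs to few integer variables appear in
\cite{CKLPP,Lig}. The step that we have not found in the literature is that, for a kernel of
any dimension, one threshold for each short kernel vector determines all but a bounded number
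of types (Lemmas \ref{unique} and \ref{structure}(b)). The gain is in simplicity and not in
speed: the degree of our polynomial depends on $A$, as Theorem \ref{main} allows,
while the algorithms of \cite{Onn3,KKLMO} are fixed-parameter.

Section 2 describes the structure of an optimal solution, and Section 3 turns it into an
algorithm. Section 4 treats tables and drops total unimodularity.

\section{Exchanges}

Let $A$ be totally unimodular, let $\|\cdot\|$ be the Euclidean norm, and put
$$K\ :=\ \{g\in\{-1,0,1\}^d\ :\ Ag=0\},\qquad C\ :=\ \{0,1\}^d.$$
Any two possible bricks of the same type can take a step from $K$ towards each other.

\begin{lemma}\label{exchange}
For distinct $y,z\in S^k$ there is a nonzero $g\in K$ with $y+g\in S^k$ and $z-g\in S^k$,
such that moreover $\|y+g\|^2+\|z-g\|^2<\|y\|^2+\|z\|^2$ if $\|z-y\|_\infty>1$.
\end{lemma}

\begin{proof}
Let $v:=z-y$ and $M:=\|v\|_\infty$. The system $Ag=0$,
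$\lfloor v/M\rfloor\leq g\leq\lceil v/M\rceil$ has the real solution $v/M$, so it has an
integer solution $g$ by Proposition \ref{HK}. Each $g_j$ is $0$ or the sign of $v_j$, and
$g_j\neq0$ where $|v_j|=M$. Hence $g\in K\setminus\{0\}$, and $y+g$ and $z-g$ lie
coordinatewise between $y$ and $z$, so they are in $S^k$. The sum of squares drops by
$2\sum_jg_j(v_j-g_j)\geq2(M-1)$.
\end{proof}

Let $G$ consist of the nonzero vectors in $K$ whose first nonzero entry is positive.
For each $g\in G$, order the types by the cost of $g$, breaking ties by index:
$$k\prec_g k'\quad\Longleftrightarrow\quad
w^kg<w^{k'}g,\ \mbox{ or }\ w^kg=w^{k'}g\mbox{ and }k<k'.$$
A {\em choice of pivots} assigns a type $p_g$ to each $g\in G$. Given such a choice, let
$P:=\{p_g:g\in G\}$, and for each type $k\notin P$ define
\begin{align*}
H^k\ &:=\ \{g\ :\ g\in G,\ k\prec_gp_g\}\ \cup\ \{-g\ :\ g\in G,\ p_g\prec_gk\},\\
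T^k\ &:=\ \{z\in S^k\ :\ z+h\notin S^k\mbox{ for all }h\in H^k\}.
\end{align*}
So a point of $T^k$ cannot take on $g$ if its type comes before the pivot of $g$, and cannot
give up $g$ if its type comes after that pivot.

\begin{lemma}\label{unique}
For every choice of pivots and every $k\notin P$, the set $T^k$ has at most one point.
\end{lemma}

\begin{proof}
If $y,z\in T^k$ are distinct, Lemma \ref{exchange} gives a nonzero $g\in K$ with
$y+g,z-g\in S^k$. Then neither $g$ nor $-g$ is in $H^k$. But $H^k$ contains one vector of
every such pair.
\end{proof}

\begin{lemma}\label{structure}
If (\ref{huge}) is feasible, then there are an optimal solution $x$ and a choice of pivots
such that:
\begin{enumerate}
\item[(a)] for every $k$, the bricks of $x$ of type $k$ lie in one integer translate of $C$;
\item[(b)] for every $k\notin P$, the bricks of $x$ of type $k$ lie in $T^k$.
\end{enumerate}
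\end{lemma}

\begin{proof}
Take a feasible $x$ which lexicographically minimizes
$$\Phi(x)\ :=\ \sum_{k=1}^t\sum_{i\in I_k}\big(w^kx^i,\ kx^i,\ \|x^i\|^2\big)
\ \in\ \Z\times\Z^d\times\Z.$$
The first entry is the cost, so $x$ is optimal. An {\em exchange} adds a vector to one brick
and subtracts it from another. It preserves $\sum_ix^i$, and so it preserves feasibility
provided that both bricks stay in their sets $S^k$.

(a) If two bricks of the same type differed by more than $1$ in some coordinate, the exchange
of Lemma \ref{exchange} would lower the last entry of $\Phi$ and leave the others unchanged.
So the bricks of type $k$ lie in $z+C$, where $z$ is their coordinatewise minimum.

(b) Call $k$ a {\em donor} of $g\in G$ if $x^i-g\in S^k$ for some $i\in I_k$. Let $p_g$ be the
last donor of $g$ in the order $\prec_g$, or the first type in that order if $g$ has no donor.
Consider $k\notin P$, $i\in I_k$ and $g\in G$. If $p_g\prec_gk$, then $k$ is not a donor, so
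$x^i-g\notin S^k$. If $k\prec_gp_g$, then $p_g$ is not the first type, so it is a donor.
Were $x^i+g$ in $S^k$, we could move $g$ from a brick of type $p_g$ to $x^i$ and stay feasible.
This would change the first $1+d$ entries of $\Phi$ by
$$\big(w^kg-w^{p_g}g,\ (k-p_g)g\big),$$
which is lexicographically negative, since $k\prec_gp_g$ and the first nonzero entry of $g$
is positive. Hence $x^i+g\notin S^k$. This shows that $x^i\in T^k$.
\end{proof}

\section{Optimization}

Below, {\em bounded} means bounded in terms of $A$ alone. Proposition \ref{Len} also handles
programs in a bounded number of integer variables whose constraint is a Boolean combination
of a bounded number of linear inequalities with integer data. Indeed, the negation of
$\alpha z\leq\beta$ is $\alpha z\geq\beta+1$, so one can solve an ordinary integer program for
each satisfying truth assignment and keep the best answer. We call such programs {\em small}.

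\medskip\noindent{\bf Theorem \ref{main}.}
{\em For every fixed totally unimodular $A$, program (\ref{huge}) is solvable in time
polynomial in $t$ and in the bit size of $b^0$ and of the $w^k,b^k,l^k,u^k,n_k$.}

\begin{proof}
Run through all $t^{|G|}$ choices of pivots; here $|G|<3^d$ is a constant. For each choice and
each $k\notin P$, finding a point of $T^k$ is a small program in $d$ variables. If some $T^k$
is empty, discard the choice. Otherwise $T^k=\{z^k\}$ by Lemma \ref{unique}, and we define the
constant vector $y^k:=n_kz^k$.

For $k\in P$, introduce variables $z^k\in\Z^d$ and $\mu^k_c\in\Z_+$ for $c\in C$, where
$\mu^k_c$ is to count the bricks of type $k$ equal to $z^k+c$. Let $y^k$ stand for the linear
expression $n_kz^k+\sum_{c\in C}\mu^k_cc$, and solve
\begin{equation}\label{small}
\begin{array}{rll}
\min & \sum_{k=1}^tw^ky^k & \\[3pt]
\mbox{subject to} & \sum_{k=1}^ty^k=b^0, & \\[3pt]
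 & \sum_{c\in C}\mu^k_c=n_k & (k\in P),\\[3pt]
 & \mu^k_c=0\ \mbox{ or }\ z^k+c\in S^k\quad & (k\in P,\ c\in C).
\end{array}
\end{equation}
Since $|P|\leq|G|$, this program is small, and its data have polynomial bit size.

Every solution of (\ref{small}) compactly presents a feasible point of (\ref{huge}) of the
same cost: take $n_k$ copies of $z^k$ for $k\notin P$, and $\mu^k_c$ copies of $z^k+c$ for
$k\in P$ and $c\in C$. Conversely, if (\ref{huge}) is feasible, then the optimal solution of
Lemma \ref{structure} arises in this way from its choice of pivots. So the cheapest solution
found is optimal, and if none is found then (\ref{huge}) is infeasible.
\end{proof}

As in \cite{OS}, the output has at most $2^d$ distinct bricks of each type.
We add two remarks on the scope of the proof.

First, Section 2 uses only that exchanges preserve the constraint $\sum_ix^i=b^0$.
It may therefore be replaced by $B\sum_ix^i=b^0$ for any fixed integer matrix $B$,
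with $B\sum_ky^k=b^0$ in (\ref{small}).

Second, the sets $S^k$ may be infinite. Write each brick of type $k$ as $z^+-z^-$, with the
coordinatewise bounds
$$\max(l^k,0)\leq z^+\leq\max(u^k,0),\qquad \max(-u^k,0)\leq z^-\leq\max(-l^k,0).$$
This gives an equivalent program over the totally unimodular matrix $(A,-A)$, with
$B=(I,-I)$, so we may assume that all bricks are nonnegative. Then all entries of $\Phi$ after
the first are nonnegative integers. Hence $\Phi$ has a lexicographic minimum, and the proof
applies, whenever an optimal solution exists. In particular, running the algorithm with zero
costs decides feasibility. A feasible program lacks an optimal solution exactly when its linear
relaxation has an improving ray. Summing the ray over each type, this happens exactly when
there are $r^1,\dots,r^t\geq0$ with $Ar^k=0$, $r^k_j=0$ whenever $u^k_j<\infty$,
$B\sum_kr^k=0$ and $\sum_kw^kr^k\leq-1$. This can be tested by linear programming.

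\section{Tables}

Theorem \ref{tables} follows from Theorem \ref{main} as in \cite{OS}. The bricks are the layers,
so $d=lm$, and $A$ is the incidence matrix of the complete bipartite graph $K_{l,m}$, which is
totally unimodular. Take $b^0=a$, $b^k=(e^k,f^k)$, $l^k=0$ and $u^k=\infty$. Then $S^k$ is the
finite set of layers of type $k$, and (\ref{huge}) is the huge table problem.

For $4$-way tables the line-sum matrix of a layer need not be totally unimodular, and
\cite{OS} left the case of variable $t$ open. It is covered by the later theorem of
\cite{KKLMO}. Since we used total unimodularity only in Lemma \ref{exchange}, our proof
reaches this case too.

\begin{theorem}[see \cite{KKLMO}]
Theorem \ref{main} holds for every fixed integer matrix $A$. In particular, huge $4$-way table
problems with three fixed sides and a variable number of types are solvable in polynomial time.
\end{theorem}

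\begin{proof}
Write $g\sqsubseteq v$ if each $g_j$ lies between $0$ and $v_j$. Every subset of $\Z_+^d$ has
finitely many coordinatewise minimal elements (Dickson's lemma \cite{Dic}). Applying this in
each orthant, the nonzero integer vectors in the kernel of $A$ have finitely many
$\sqsubseteq$-minimal elements, the Graver basis of $A$ \cite{Gra}. Let the integer
$\gamma\geq1$ bound the absolute values of their entries, and redefine
$$K\ :=\ \{g\in\{-\gamma,\dots,\gamma\}^d\ :\ Ag=0\},\qquad C\ :=\ \{0,\dots,\gamma\}^d.$$
For distinct $y,z\in S^k$, repeated subtraction writes $v:=z-y$ as a sum of minimal elements,
each of them $\sqsubseteq v$. Pick $j$ with $|v_j|=\|v\|_\infty$ and a summand $g$ with
$g_j\neq0$. Then $g\in K\setminus\{0\}$ and $y+g,z-g\in S^k$, and the sum of squares drops by at
least $2g_j(v_j-g_j)$, which is positive if $\|v\|_\infty>\gamma$. So Lemma \ref{exchange} holds
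with $\gamma$ in place of $1$. The rest of the proof is unchanged, apart from the constants
$|G|$ and $|C|$. For tables, take $A$ to be the line-sum matrix of a layer.
\end{proof}

The dependence of the exponent on $A$ comes from trying all choices of pivots.

\medskip\noindent{\bf Open problem.}
Can suitable pivots be found by exchange arguments alone, without enumeration, so as to give an
equally short proof that the problem is fixed-parameter tractable?

\end{document}
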